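# Input-to-State Stability of Mean-Field Swarm Feedback via a Single Energy Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robotic swarm can be steered to a target density by a velocity field computed from an estimate of its current density. Zheng, Han and Lin proved that the resulting mean-field equation is locally input-to-state stable (ISS) in $L^2$ with respect to the estimation error, under a smallness condition on the gradient error. Their proof treats the closed loop as a bilinear system. It relies on the strong maximum principle and on an ISS-Lyapunov theorem for time-varying infinite-dimensional systems. We give a short proof that uses neither. The setting is theirs: a bounded connected domain with reflecting boundary, bounded coefficients, uniformly positive diffusion and feedback gain, and a Lipschitz target. The key observation is that the density equals the estimate times a factor controlled by the error. For a bounded estimate, such as their Gaussian kernel estimate with fixed bandwidth, the bilinear term is therefore an additive disturbance of a heat equation, and one energy estimate gives global ISS. Under their smallness condition, the same estimate gives their local theorem with a linear gain that does not depend on the estimator. Adding Nash's inequality gives global ISS with an estimator-independent gain, for $H^1$ estimates that are bounded away from zero and produce a bounded velocity.

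**Index Terms.** Input-to-state stability, Fokker–Planck equation, density feedback, swarm robotics.

## I. Introduction

Many tasks for a large group of robots prescribe only how the group should be distributed in space [1]. It is then natural to control the probability density of the robots, which obeys a partial differential equation (PDE). This density has to be estimated from the robots' positions, so one needs to know how estimation errors affect the closed loop.

Eren and Açıkmeşe [2] proposed a feedback under which the density error solves a heat equation. Other density feedback laws appear in [3], [4]. Zheng, Han and Lin [5] extended the design of [2] to robots with stochastic motion. Their main result [5, Theorem 4] is that the closed loop is locally input-to-state stable (LISS) with respect to the estimation error. The obstacle is a term in which the error multiplies the state. Bilinear systems need not be ISS, as $\dot x=-x+ux$ shows, and the general theory of [6], which covers a controlled Fokker–Planck equation, gives integral ISS. The proof in [5] obtains positivity of the density from the strong maximum principle, shows that the $L^2$ energy decreases outside a ball whose radius depends on the error, and concludes with a time-varying extension of the ISS-Lyapunov theorem of [7].

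The closest later work is that of Zheng and Lin [8, Theorem 2], who state global ISS for a tracking version of the same law, with the gradient error measured in $L^2$. They replace the density in the bilinear term by a constant, but do not establish an upper bound for the density that is uniform over trajectories. They also invoke positivity and an ISS-Lyapunov theorem. A different feedback law is studied by the same Lyapunov method in [9]. More recently, Pascual and Martínez [10] developed ISS for gradient flows in the Wasserstein metric, and Lei, Dai and Shi [11] gave a conditional relative-entropy estimate for another feedback law. These three papers concern different controllers or different distances.

In this paper we keep the controller and the norms of [5]. We observe that one component of the input is the $L^2$ norm of $1-p/\hat p$, where $p$ is the density and $\hat p$ is its estimate. A kernel estimate with fixed bandwidth is bounded. Hence the input already bounds $p$ in $L^2$, without any use of the dynamics, and the bilinear term is just a bounded forcing. Under the boundedness and nondegeneracy conditions in Assumption 1, we obtain three results.

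1. For uniformly bounded estimates, including the one in [5], the closed loop is globally ISS. The gain depends on the bound.
2. Under the smallness condition of [5], the same computation gives a linear gain that does not depend on the estimator. This is [5, Theorem 4] at full strength.
3. With Nash's inequality, the closed loop is globally ISS with a gain that does not depend on the estimator. The first two results do not use this complement.

The $L^2$ energy and the formula for the closed-loop flux come from [5], [8]. Deriving ISS from a dissipation inequality is classical [12], and Young's inequality is used for this purpose in [10], among many other places. Combining an $L^1$ bound with interpolation goes back to Nash [13] and Alikakos [14]. Our contribution is the treatment of the bilinear term and the resulting shorter proof.

Section II recalls the textbook facts that we use, and Section III states the problem. Section IV contains the complete proof of the theorem of [5] and the statement of the complement. Section V concludes, and the Appendices prove the complement.

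## II. Preliminaries

### A. Notations and useful lemmas

Let $\omega\subset\mathbb R^n$ be a bounded connected open set with Lipschitz boundary and measure $|\omega|$. The time interval $I$ is either a compact interval starting at $0$ or $[0,\infty)$, and $\Omega=\omega\times I$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the norms of $L^2(\omega)$, $L^1(\omega)$ and $L^\infty(\omega)$. The pairing between $H^1=H^1(\omega)$ and its dual is $\langle\cdot,\cdot\rangle$. For $f\in H^1$, we have $\nabla f=0$ almost everywhere (a.e.) on $\{f=0\}$ [15, Lemma 7.7].

**Lemma 1** (Poincaré inequality [16]). There is a constant $C>0$, depending only on $\omega$, such that $\|f\|\le C\|\nabla f\|$ for all $f\in H^1$ with $\int_\omega f\,dx=0$.

The next lemma serves only to give meaning to the solution and to the derivative of its energy. Put
$$
\mathcal W_T=\{f\in L^2(0,T;H^1):\ \partial_tf\in L^2(0,T;(H^1)^*)\}.
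$$

**Lemma 2** (J.-L. Lions; see [17, Ch. III, Lemma 1.2] and [18, Theorem 10.9]).

(a) Each $f\in\mathcal W_T$ has a representative in $C([0,T];L^2(\omega))$. The function $\|f\|^2$ is absolutely continuous, with derivative $2\langle\partial_tf,f\rangle$.

(b) Let $Q_t$ be uniformly bounded bilinear forms on $H^1$, measurable in $t$, such that $Q_t(f,f)\ge c_1\|f\|_{H^1}^2-c_2\|f\|^2$ with constants $c_1,c_2>0$. For each $f_0\in L^2(\omega)$ there is exactly one $f\in\mathcal W_T$ with $f(0)=f_0$ and $\langle\partial_tf,\eta\rangle+Q_t(f,\eta)=0$ for a.e. $t$ and all $\eta\in H^1$.

### B. Input-to-state stability

A function on $[0,\infty)$ is of class $\mathcal K$ if it is continuous, strictly increasing and zero at $0$. A function $\beta(r,t)$ is of class $\mathcal{KL}$ if it is of class $\mathcal K$ in $r$ and, for $r>0$, decreases continuously and strictly to $0$ in $t$.

**Definition 1** ([5], [7]). A system with state $\Phi(t)\in L^2(\omega)$ and input size $d(t)$ is *LISS* if there are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$ and $\rho_x,\rho_u>0$ such that every trajectory satisfies
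$$
\|\Phi(t)\|\le\beta(\|\Phi(t_0)\|,t-t_0)+\gamma(D)
$$
whenever $t_0\le t$, $\|\Phi(t_0)\|\le\rho_x$, and $d\le D\le\rho_u$ a.e. on $(t_0,t)$. It is (globally) *ISS* if one can take $\rho_x=\rho_u=\infty$.

## III. Problem formulation

Each of $N$ robots moves by $dX_i=v(X_i,t)\,dt+\sqrt{2\sigma(X_i,t)}\,dB_i$ and is reflected at $\partial\omega$. The mean-field model is the Fokker–Planck equation
$$
\begin{aligned}
&\partial_tp=\nabla\cdot J,\qquad J:=\nabla(\sigma p)-vp,\\
&p(0)=p_0,\qquad \boldsymbol n\cdot J=0\ \text{ on }\partial\omega,
\end{aligned}\tag{1}
$$
where $\boldsymbol n$ is the unit normal. Given a target density $p^*$ and an estimate $\hat p$ of $p$, the control law of [5] is
$$
v=-\frac{\alpha\nabla(\hat p-p^*)-\nabla(\sigma\hat p)}{\hat p},\tag{2}
$$
with feedback gain $\alpha(x,t)$. The estimate used there is the Gaussian kernel estimate with fixed bandwidth $h>0$,
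$$
\hat p(x,t)=\frac1N\sum_{i=1}^N\frac{e^{-|x-X_i(t)|^2/(2h^2)}}{(2\pi h^2)^{n/2}}.\tag{3}
$$
Wherever the robots are, it satisfies $0<\hat p\le(2\pi h^2)^{-n/2}$. As in [5], we fix a realization of $\hat p$ and study (1) with the resulting field $v$. We also allow estimates other than (3).

**Assumption 1.**

(a) $p_0\in L^2(\omega)$ and $p^*\in W^{1,\infty}(\omega)$ are probability densities. The functions $\alpha,\sigma$ belong to $L^\infty(\Omega)$, and $\alpha$ has a positive lower bound.

(b) For a.e. $t$, the estimate $\hat p(t)$ belongs to $H^1$ and has a positive lower bound on $\omega$.

(c) On every bounded time interval, $v$ and $\nabla\sigma$ are measurable and bounded, and $\sigma$ has a positive lower bound.

**Remark 1.** All of this is assumed or used in [5]. The boundedness of $v,\sigma,\nabla\sigma,p_0$ is condition (5) there. The bounds on $\alpha$ accompany the control law, uniform ellipticity is a standing hypothesis of the appendix, and $\|\alpha\nabla p^*\|_\infty$ appears in the gain. The estimate (3) satisfies (b). We do not need the further hypotheses of [5] that $p_0>0$ and that $\partial_iv_i$ and $\partial_i^2\sigma$ are bounded.

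Put $\Phi=p-p^*$ and $\alpha_{\min}(t)=\operatorname{ess\,inf}_\omega\alpha(\cdot,t)$. In [5] the estimation error is $\epsilon=\hat p/p-1$, and it is measured through $\nabla\epsilon/(1+\epsilon)$ and $\epsilon/(1+\epsilon)$. In terms of $p$ and $\hat p$, these two quantities and the input size are
$$
u_1=\frac{\nabla\hat p}{\hat p}-\frac{\nabla p}{p},\qquad
u_2=1-\frac{p}{\hat p},\qquad
d(t)=\max\{\|u_1(t)\|_\infty,\|u_2(t)\|\}.\tag{4}
$$

**Problem 1** ([5, Theorem 4]). Show that $d(t)=0$ if and only if $\epsilon(\cdot,t)=0$. Show also that, for $\theta\in(0,1)$, the error $\Phi$ is LISS in $L^2$ with respect to $d$ under the condition
$$
C\,\|\alpha(t)-\sigma(t)\|_\infty\,\|u_1(t)\|_\infty\le\theta\,\alpha_{\min}(t).\tag{5}
$$

Condition (5) is the smallness condition of [5], with equality now allowed.

## IV. Main results

Assumption 1 is in force throughout. We use the constants
$$
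a=\operatorname*{ess\,inf}_\Omega\alpha,\qquad
b=\|\alpha-\sigma\|_{L^\infty(\Omega)},\qquad
g=\|\alpha\nabla p^*\|_{L^\infty(\Omega)},\qquad
\lambda=\frac{a}{2C^2}.
$$

### A. Well-posedness and estimation errors

A *weak solution* of (1) is a function $p$ that lies in $\mathcal W_T$ for every positive $T\in I$, has $p(0)=p_0$, and satisfies, for a.e. $t$,
$$
\langle\partial_tp,\eta\rangle=-\int_\omega J\cdot\nabla\eta\,dx\qquad\text{for all }\eta\in H^1.\tag{6}
$$
It exists and is unique by Lemma 2(b), applied to
$$
Q_t(f,\eta)=\int_\omega[\sigma\nabla f+(\nabla\sigma-v)f]\cdot\nabla\eta\,dx.
$$
Indeed, if $\sigma\ge\sigma_0>0$ and $|\nabla\sigma-v|\le L$ up to time $T$, then $Q_t(f,f)\ge\frac{\sigma_0}{2}\|\nabla f\|^2-\frac{L^2}{2\sigma_0}\|f\|^2$. This is the solution considered in [5], since time-independent test functions in the weak formulation there give the time integral of (6).

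Taking $\eta=1$ shows that $\int_\omega p\,dx=1$ at all times. Thus $\Phi$ has mean zero, and
$$
\|\Phi\|\le C\|\nabla\Phi\|.\tag{7}
$$

We take (4) as the definition of the input, with $u_1=0$ on $\{p=0\}$. It defines $d(t)\in[0,\infty]$ for a.e. $t$, and it agrees with the definition in [5], where $p>0$. Since $\nabla p=0$ a.e. on $\{p=0\}$, the identities
$$
\frac{p}{\hat p}\,\nabla\hat p=\nabla p+p\,u_1,\qquad p=\hat p\,(1-u_2)\tag{8}
$$
hold a.e., whatever the sign of $p$. This is why no maximum principle is needed.

### B. The closed loop as a forced heat equation

The law (2) reads $v=\nabla\sigma-[(\alpha-\sigma)\nabla\hat p-\alpha\nabla p^*]/\hat p$. By (8),
$$
\begin{aligned}
J&=\sigma\nabla p+\frac{p}{\hat p}\big[(\alpha-\sigma)\nabla\hat p-\alpha\nabla p^*\big]\\
&=\sigma\nabla p+(\alpha-\sigma)(\nabla p+p\,u_1)-\alpha(1-u_2)\nabla p^*.
\end{aligned}
$$
That is,
$$
J=\alpha\nabla\Phi+F,\qquad F:=(\alpha-\sigma)\,p\,u_1+\alpha\,u_2\nabla p^*.\tag{9}
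$$
So $\Phi$ solves a heat equation forced by the flux $F$, and
$$
\|F\|\le\|\alpha-\sigma\|_\infty\|u_1\|_\infty\|p\|+g\|u_2\|.\tag{10}
$$
The following is the only estimate in the paper that involves the evolution in time.

**Lemma 3** (**Energy estimate**). Let $\theta\in[0,1)$ and $M\ge0$. If $\|F\|\le\theta\alpha_{\min}\|\nabla\Phi\|+M$ a.e. on $(t_0,t)$, then
$$
\|\Phi(t)\|\le e^{-(1-\theta)\lambda(t-t_0)}\|\Phi(t_0)\|+\frac{CM}{(1-\theta)a}.
$$

*Proof:* Put $\mu=(1-\theta)a$, and take $\eta=\Phi$ in (6). Lemma 2(a), (9), Young's inequality and (7) give, for a.e. $s\in(t_0,t)$,
$$
\begin{aligned}
\frac{d}{ds}\|\Phi\|^2&=-2\int_\omega(\alpha\nabla\Phi+F)\cdot\nabla\Phi\,dx
\le-2\mu\|\nabla\Phi\|^2+2M\|\nabla\Phi\|\\
&\le-\mu\|\nabla\Phi\|^2+\frac{M^2}{\mu}
\le-\frac{\mu}{C^2}\Big(\|\Phi\|^2-\frac{C^2M^2}{\mu^2}\Big).
\end{aligned}
$$
Hence $e^{\mu s/C^2}(\|\Phi(s)\|^2-C^2M^2/\mu^2)$ is nonincreasing, and
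$$
\|\Phi(t)\|^2\le e^{-\mu(t-t_0)/C^2}\|\Phi(t_0)\|^2+C^2M^2/\mu^2.
$$
Take square roots. $\square$

### C. Stability with respect to estimation errors

By (10), it remains only to bound $\|p\|$.

**Theorem 1** (**ISS and LISS**). Consider (1) with the law (2) under Assumption 1. Let $t_0\le t$ lie in $I$, and let $d\le D<\infty$ a.e. on $(t_0,t)$.

(i) At every time at which it is defined, $d$ vanishes if and only if $\hat p=p$, that is, $\epsilon=0$.

(ii) If $\hat p\le P$ on $\Omega$ for a constant $P$, then
$$
\|\Phi(t)\|\le e^{-\lambda(t-t_0)}\|\Phi(t_0)\|+\frac Ca\Big[g+bP\big(|\omega|^{1/2}+D\big)\Big]D.\tag{11}
$$
In particular, the closed loop with the estimate (3) is globally ISS, with $P=(2\pi h^2)^{-n/2}$.

(iii) If (5) holds a.e. on $(t_0,t)$ for some $\theta\in(0,1)$, then, with no upper bound on $\hat p$,
$$
\|\Phi(t)\|\le e^{-(1-\theta)\lambda(t-t_0)}\|\Phi(t_0)\|+\frac{C\,(g+b\|p^*\|)}{(1-\theta)a}\,D.\tag{12}
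$$
In particular, the closed loop is LISS with $\rho_x=\infty$ and $\rho_u=\theta a/(Cb)$, where $\rho_u=\infty$ if $b=0$.

*Proof:* (i) If $d=0$, then $u_2=0$, so $p=\hat p$. If $p=\hat p$, then $u_1=0$ and $u_2=0$.

(ii) By (8), $|p|\le P(1+|u_2|)$, so $\|p\|\le P(|\omega|^{1/2}+D)$. Then (10) gives
$$
\|F\|\le\big[g+bP(|\omega|^{1/2}+D)\big]D.
$$
Apply Lemma 3 with $\theta=0$.

(iii) By (7), $\|p\|\le\|p^*\|+C\|\nabla\Phi\|$. Then (10) and (5) give
$$
\|F\|\le\theta\alpha_{\min}\|\nabla\Phi\|+(g+b\|p^*\|)D.
$$
Apply Lemma 3. For the last assertion, note that $D\le\theta a/(Cb)$ implies (5). $\square$

This solves Problem 1. The equality in (i) is an equality a.e. in $\omega$. When $\hat p$ is continuous, as in (3), it holds at every point for the continuous representative of $p$. If $b=g=0$, the gain vanishes and any $\gamma\in\mathcal K$ will do.

**Remark 2.** For the estimate (3), parts (i) and (ii) already imply the statement of [5, Theorem 4], and show that its smallness condition can be dropped. The gain in (11) depends on $h$, whereas the comparison functions constructed in [5] do not. Part (iii) retains that independence under the same threshold. It also allows $\|u_2\|$ to be large. In contrast, the function $\chi(d)$ that defines the gain in [5] has a pole at $d=\theta\alpha_{\min}/(C\|\alpha-\sigma\|_\infty)$.

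**Remark 3.** The proof shares with [5] the weak solution theory, the flux formula and the Poincaré inequality. The following steps of [5] are no longer needed:

- the strong maximum principle, with the extra regularity assumed for it;
- the realization of the closed loop as an abstract control system with a shift-invariant class of inputs;
- the construction of a threshold $\chi(d)$ above which the energy decreases;
- the time-varying ISS-Lyapunov theorem [5, Theorem 3], with its proof by invariant sublevel sets and a $\mathcal{KL}$ comparison argument.

Lemma 3 can also combine the advantages of (ii) and (iii), at the cost of one more classical inequality.

**Theorem 2** (**Global ISS, uniformly in the estimator**). Consider (1) with the law (2) under Assumption 1. There is a constant $C_1$, depending only on $\omega$, such that if $t_0\le t$ lie in $I$ and $d\le D<\infty$ a.e. on $(t_0,t)$, then
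$$
\|\Phi(t)\|\le e^{-\lambda(t-t_0)/2}\|\Phi(t_0)\|
+\frac{2C}{a}\Big[g+b\|p^*\|+2b\Big(\frac{2C_1bD}{a}\Big)^{n/2}\Big]D.\tag{13}
$$

*Proof:* See Appendix B. $\square$

**Remark 4.** Like the theorem of [5], these results concern the mean-field equation. They do not estimate $d$ in terms of $N$ and $h$. They measure $u_1$ in $L^\infty$, and we make no claim about the $L^2$ version stated in [8]. The decay rates have not been optimized.

## V. Conclusions

Under Assumption 1, the closed loop of [5] is a heat equation forced by a flux of size at most $(g+b\|p\|)d$. Its robustness follows from one energy estimate and a bound for $\|p\|$. For a bounded estimate, the input itself supplies that bound and yields global ISS. Under the smallness condition of [5], the Poincaré inequality supplies it and yields the original theorem with a linear gain. Nash's inequality removes both restrictions. Bounding the input $d$ for a finite interacting swarm remains a separate problem.

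## Appendices

The material below is used only for Theorem 2.

### A. Nash inequality and positivity

**Lemma 4** (**Nash inequality on $\omega$**). There is a constant $C_1>0$, depending only on $\omega$, such that every $f\in H^1$ with mean zero satisfies
$$
\|f\|^{1+2/n}\le C_1\|\nabla f\|\,\|f\|_1^{2/n}.
$$

*Proof:* On $\mathbb R^n$, this inequality holds for all functions in $H^1\cap L^1$, with a constant depending on $n$ [13]. A bounded Lipschitz domain has a linear extension operator $E$ that is bounded both from $L^1(\omega)$ to $L^1(\mathbb R^n)$ and from $H^1(\omega)$ to $H^1(\mathbb R^n)$ [19, Ch. VI, Theorem 5]. Apply the inequality to $Ef$, and use $\|f\|_{H^1}\le(1+C)\|\nabla f\|$, which follows from Lemma 1. $\square$

The next lemma shows that a finite input forces positivity. Applying the Poincaré inequality to a logarithm is a classical device; see [20].

**Lemma 5** (**Positivity**). Under Assumption 1, at every time at which $d$ is defined and finite, $p>0$ a.e. in $\omega$.

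*Proof:* Since $1/\hat p\in H^1\cap L^\infty$, the ratio $r=p/\hat p$ lies in $W^{1,1}\cap L^2$. By (8), $\nabla r=-ru_1$, so $r\in H^1$. Put $r^+=\max\{r,0\}$ and $f_k=\log(1+kr^+)$ for $k\in\mathbb N$. The chain rule gives $f_k\in H^1$ and
$$
|\nabla f_k|=\frac{kr^+}{1+kr^+}|u_1|\le d.
$$
The function $f_k$ vanishes on $Z=\{p\le0\}$. Writing $\bar f_k$ for its mean and using Lemma 1, we obtain
$$
|Z|\,\|f_k\|^2\le\int_\omega\!\int_\omega|f_k(x)-f_k(y)|^2\,dx\,dy
=2|\omega|\,\|f_k-\bar f_k\|^2\le2|\omega|^2C^2d^2.
$$
Since $\int_\omega p\,dx=1$, we have $r^+>0$ on a set of positive measure. Thus $\|f_k\|\to\infty$ by monotone convergence, and $|Z|=0$. $\square$

### B. Proof of Theorem 2

*Proof:* By Lemma 5, $\|\Phi\|_1\le\|p\|_1+\|p^*\|_1=2$ at a.e. time in $(t_0,t)$. Lemma 4 then gives
$$
\|\Phi\|\,\big(\|\Phi\|/2\big)^{2/n}\le C_1\|\nabla\Phi\|.
$$
Put $R=2(2C_1bD/a)^{n/2}$. If $\|\Phi\|>R$, the last inequality yields $bD\|\Phi\|\le\frac a2\|\nabla\Phi\|$. Otherwise $bD\|\Phi\|\le bDR$. In either case, (10) gives
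$$
\|F\|\le bD\|\Phi\|+(g+b\|p^*\|)D
\le\tfrac12\alpha_{\min}\|\nabla\Phi\|+(g+b\|p^*\|+bR)D.
$$
Lemma 3 with $\theta=\frac12$ gives (13). $\square$
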